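\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\jy}{\langle y\rangle}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{P}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[The sharp balance condition for small diffusions]{The sharp balance condition for adaptive inference on small diffusion processes with non-smooth coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A multi-dimensional diffusion with noise level $\ve\to0$ is observed at $n\to\infty$ equidistant times in $[0,1]$. Its coefficients are only continuous in the state variable, and the drift has modulus of continuity $\omega$. We construct an adaptive estimator of the drift and diffusion parameters that has the same normal limit as in the smooth case whenever $\omega(\ve/\sqrt n)=o(\ve\sqrt n)$. If the diffusion matrix and its parameter derivative are H\"older continuous, we also prove local asymptotic normality and efficiency. The balance condition is sharp for every $\omega$: when it fails, there is a model with this modulus in which every estimator misses that limit at almost every parameter value. For $\gamma$-H\"older drifts the condition reads $\ve n^{(1+\gamma)/(2-2\gamma)}\to\infty$, and it is void only for Lipschitz moduli. Separate tests for the two parameters are also given.
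\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Let $X$ be a $d$-dimensional process solving the stochastic differential equation
\begin{equation}\label{sde}
dX_t=b(X_t,\alpha)\,dt+\ve\sigma(X_t,\beta)\,dW_t,\quad t\in[0,1],\qquad X_0=x_0 .
\end{equation}
Here $W$ is a standard Wiener process, and $\theta=(\alpha,\beta)$ ranges over a compact convex set $\Theta=\Theta_\alpha\times\Theta_\beta\subset\R^p\times\R^q$. Only $\theta$ is unknown, and its true value $\theta_0$ is an interior point of $\Theta$. One observes $(X_{k/n})_{0\le k\le n}$, and $\ve=\ve_n\to0$ as $n\to\infty$. Any fixed time horizon reduces to $[0,1]$ by rescaling.

Equation \eqref{sde} describes a random perturbation of a dynamical system; see Freidlin and Wentzell \cite{FW} for the probabilistic theory and Kutoyants \cite{Kut} for inference from a continuous record. For discrete data, limit theorems usually involve a \emph{balance condition} between $\ve$ and $n$. Genon-Catalot \cite{GC} and Lar\'edo \cite{La} estimated $\alpha$ efficiently under $\ve\sqrt n=O(1)$ and $\ve n^2\to\infty$, respectively. S{\o}rensen and Uchida \cite{SU} obtained jointly asymptotically normal estimators of $\alpha$ and $\beta$, with rates $\ve^{-1}$ and $\sqrt n$, under $(\ve\sqrt n)^{-1}=O(1)$. Gloter and S{\o}rensen \cite{GS} relaxed this to
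\begin{equation}\label{old}
(\ve n^\rho)^{-1}=O(1)\quad\text{for some }\rho>0 .
\end{equation}
Uchida \cite{U08} removed the balance condition for the drift of a scalar diffusion. Guy, Lar\'edo and Vergu \cite{GLV} removed it for both parameters in any dimension, assuming $b\in C^3$ and $\sigma\in C^2$. Theirs is the strongest earlier result in this direction that we know of.

Adaptive procedures treat $\alpha$ and $\beta$ in separate steps. Kawai and Uchida \cite{KU} constructed two such procedures for $C^\infty$ coefficients. Their main results, Theorems 1 and 2 of \cite{KU}, give the limit law of \cite{SU} under \eqref{old}. The arguments in \cite{GS,GLV,KU} expand the process or its generator, and so they differentiate the coefficients in the state variable.

This paper dispenses with all such derivatives and determines the balance condition that is then needed. Let $\omega$ be a modulus of continuity of $b$ in $x$, and put
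\begin{equation}\label{kappa}
\kappa_n:=\frac{\omega(\ve/\sqrt n)}{\ve\sqrt n}.
\end{equation}
The main results are the following.
\begin{enumerate}[(a)]
\item If $\kappa_n\to0$, an adaptive estimator has the limit law of \cite{SU,GLV,KU}, also along every sequence of parameters tending to $\theta_0$ (Theorem \ref{thm1}). The diffusion matrix need only be continuous in $x$, and the estimator does not depend on $\omega$.
\item If moreover the diffusion matrix and its $\beta$-derivative are H\"older continuous of some order, the model is locally asymptotically normal and the estimator is efficient for both parameters (Theorem \ref{thm3}).
\item For any $\omega$ and $(\ve_n)$ with $\kappa_n\not\to0$, there is a model in which no estimator of either parameter has that limit law, except on a null set of parameters. If $\kappa_n$ is unbounded, the rates $\ve^{-1}$ and $\sqrt n$ are lost too (Theorem \ref{thm4}).
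\end{enumerate}
For Lipschitz drifts $\kappa_n=1/n$, so (a) covers the smooth setting with no balance condition. For every rougher modulus, (c) shows that a balance condition is imposed by the data, whatever method is used.

Several ingredients come from earlier work. We use a quadratic martingale estimating function; see Bibby and S{\o}rensen \cite{BS}, S{\o}rensen \cite{So}, and Uchida \cite{U03} for small noise. Repeated scoring steps are used for diffusions by Kamatani and Uchida \cite{KaU}. The new analytic point is that the one-step moments have a first-order expansion in $\theta$ although the coefficients have none in $x$. We prove it by a weighted version of the $L^p$ perturbation method of Stroock and Varadhan \cite{SV}. Likelihood expansions for smooth diffusions are usually derived by Malliavin calculus, as in Gobet \cite{Go}. We instead complexify the parametrix series of Konakov, Kozhina and Menozzi \cite{KKM} and apply Glaeser's inequality \cite{Gl}. The counterexample rests on the fact that the integral of a rough function along a Brownian path is poorly determined by discrete data. Lower bounds based on this fact are given by Altmeyer \cite{Al} and, with Weierstrass functions, by Ellinger, M\"uller-Gronbach and Yaroslavtseva \cite{EMY}. The passage to almost every parameter follows Bahadur \cite{Ba}.

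Section \ref{sec2} lists the notation and assumptions. Section \ref{sec3} defines two estimators and states their properties and the converse result. Section \ref{sec4} treats tests, and Section \ref{sec5} gives examples. All proofs are in Section \ref{sec6}.

\section{Notation and assumptions}\label{sec2}
Let $E_d$ denote the identity matrix, and write
\[
x_k:=X_{k/n},\qquad a:=\sigma\sigma^\top,\qquad \ell:=\ve/\sqrt n,\qquad D_n:=\diag(\ve E_p,\,n^{-1/2}E_q).
\]
Thus $\ell$ is the size of the noise in one step, $n\ell=\ve\sqrt n$, and $\kappa_n=\omega(\ell)/(n\ell)$. Superscripts denote components, $\partial_\alpha b$ is the $d\times p$ Jacobian, $\partial_ja:=\partial a/\partial\beta^j$ and $\partial_\beta a[v]:=\sum_jv^j\partial_ja$. For $y\in\R^d$ and a symmetric matrix $V$, set
\[
\Lambda(x,\theta)[y,V]:=\begin{pmatrix}(\partial_\alpha b)^\top a^{-1}y\\ \big(\tfrac12\tr(a^{-1}\partial_ja\,a^{-1}V)\big)_{j\le q}\end{pmatrix},\qquad
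\mathcal I(x,\theta):=\begin{pmatrix}(\partial_\alpha b)^\top a^{-1}\partial_\alpha b&0\\0&\big(\tfrac12\tr(a^{-1}\partial_ia\,a^{-1}\partial_ja)\big)_{i,j}\end{pmatrix},
\]
with all coefficients evaluated at $(x,\theta)$. Let $X^0$ solve
\begin{equation}\label{ode}
dX^0_t=b(X_t^0,\alpha_0)\,dt,\qquad X^0_0=x_0,
\end{equation}
and define
\[
I(\theta_0)=\diag(I_b,I_\sigma):=\int_0^1\mathcal I(X_t^0,\theta_0)\,dt,\qquad I_n(\theta):=\frac1n\sum_{k=1}^n\mathcal I(x_{k-1},\theta).
\]
A \emph{modulus} is a continuous, concave, non-decreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. Concavity gives
\begin{equation}\label{concave}
\omega(\ell r)\le(1+r)\,\omega(\ell),\qquad \omega(1)\min(r,1)\le\omega(r)\qquad(r\ge0).
\end{equation}

We use the following conditions.
\begin{enumerate}
\item[{\bf[A1]}] Equation \eqref{ode} has a solution $X^0$ on $[0,1]$, and every solution on an interval $[0,t]\subset[0,1]$ coincides with it.
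\item[{\bf[A2]}] There is a given open set $\mathcal U$ containing the orbit $\{X^0_t:0\le t\le1\}$ on which $b$, $a$ and their derivatives in $\theta$ up to order two are jointly continuous in $(x,\theta)$, and $a$ is positive definite. For each compact $K\subset\mathcal U$,
\[
|b(x,\alpha)-b(y,\alpha)|\le C_K\,\omega(|x-y|),\qquad x,y\in K,\ \alpha\in\Theta_\alpha .
\]
\item[{\bf[A3]}] If $b(X^0_t,\alpha)=b(X_t^0,\alpha_0)$ for all $t$, then $\alpha=\alpha_0$. If $a(X^0_t,\beta)=a(X_t^0,\beta_0)$ for all $t$, then $\beta=\beta_0$.
\item[{\bf[A4]}] $I(\theta_0)$ is invertible.
\item[{\bf[B]}] $\kappa_n\to0$.
\item[{\bf[C]}] For some $\gamma\in(0,1]$, the functions $a$ and $\partial_\beta a$ are locally $\gamma$-H\"older in $x\in\mathcal U$, uniformly in $\beta$.
\end{enumerate}
Condition [C] is assumed only in Theorem \ref{thm3}. We write $P_\theta$ for the law of any weak solution of \eqref{sde}, assumed to exist at the parameter values considered, and $P^n_\theta$ for the corresponding law of $(x_0,\dots,x_n)$.

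Since [A2] is local, the estimators are computed from truncated coefficients. Fix compact sets $K_j\subset\operatorname{Int}K_{j+1}$ with union $\mathcal U$, and functions $\chi_j\in C_c^\infty(\mathcal U;[0,1])$ equal to $1$ on $K_{j+1}$. By \eqref{concave}, each pair
\begin{equation}\label{cut}
\big(\chi_jb,\ \chi_ja+(1-\chi_j)E_d\big)
\end{equation}
satisfies the following global condition.
\begin{enumerate}
\item[{\bf[A2$'$]}] $b$, $a$ and their $\theta$-derivatives up to order two are bounded and uniformly continuous on $\R^d\times\Theta$, the matrix $a$ is uniformly positive definite, and $|b(x,\alpha)-b(y,\alpha)|\le C\omega(|x-y|)$ everywhere.
\end{enumerate}
In all statistics below, $(b,a)$ stands for \eqref{cut} with the least $j$ such that $K_j$ contains the data ($j=1$ if there is none).

Under [A2$'$] the martingale problem is well posed \cite[Chapter 7]{SV}. Let $\E_{x,\theta}$ refer to the solution started at $x$, and put
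\[
m_n(x,\theta):=\E_{x,\theta}[X_{1/n}],\qquad v_n(x,\theta):=\ell^{-2}\operatorname{Cov}_{x,\theta}(X_{1/n}).
\]
Finally, fix a smooth probability density $\mathsf k$ supported in the unit ball. Define a mollified drift and its flow by
\[
b_n(x,\alpha):=\int b(x+\ell z,\alpha)\mathsf k(z)\,dz,\qquad
\phi_s(x,\alpha)=x+\frac1n\int_0^sb_n(\phi_t(x,\alpha),\alpha)\,dt,\quad 0\le s\le1,
\]
and set $Z_k(\alpha):=\ell^{-1}\big(x_k-\phi_1(x_{k-1},\alpha)\big)$.

\section{Adaptive estimation}\label{sec3}
In this section $\theta_n=(\alpha_n,\beta_n)$ is an arbitrary deterministic sequence converging to $\theta_0$, for instance $\theta_n\equiv\theta_0$.

\subsection{Type I estimator}
The two parameters are first estimated separately. The estimates are then corrected by scoring steps, which need no further optimization.
\begin{enumerate}[Step 1.]
\item Let $\bar\alpha_n$ be a measurable minimizer over $\Theta_\alpha$ of $U^{(1)}_n(\alpha):=\sum_{k=1}^n|Z_k(\alpha)|^2$.
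\item Let $\bar\beta_n$ be a measurable minimizer over $\Theta_\beta$ of
\[
U_n^{(2)}(\beta):=\sum_{k=1}^n\big\{\log\det a(x_{k-1},\beta)+Z_k(\bar\alpha_n)^\top a^{-1}(x_{k-1},\beta)Z_k(\bar\alpha_n)\big\}.
\]
\item Put $R_k(\theta):=\ell^{-1}(x_k-m_n(x_{k-1},\theta))$ and
\[
G_n(\theta):=\frac1n\sum_{k=1}^n\Lambda(x_{k-1},\theta)\big[R_k(\theta),\,R_k(\theta)R_k(\theta)^\top-v_n(x_{k-1},\theta)\big].
\]
Starting from $\theta^{(0)}=\bar\theta_n:=(\bar\alpha_n,\bar\beta_n)$, iterate
\[
\theta^{(j+1)}:=\theta^{(j)}+\sqrt n\,D_n\,I_n(\bar\theta_n)^{-1}G_n(\theta^{(j)}).
\]
An update is skipped if it is undefined or leaves $\Theta$. The estimator is $\tilde\theta_n=(\tilde\alpha_n,\tilde\beta_n):=\theta^{(J)}$ with $J=\lceil\log n\rceil$.
\end{enumerate}

Only modest accuracy is needed from the first two steps.
\begin{lemma}\label{lem1}
Under [A1]--[A4], [B] and $P_{\theta_n}$,
\[
\bar\alpha_n-\alpha_n=o_P\big(\min(1,\ve\sqrt n)\big),\qquad \bar\beta_n-\beta_n=o_P(1).
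\]
\end{lemma}

The next theorem is the main result.
\begin{theorem}\label{thm1}
Suppose that [A1]--[A4] and [B] hold. Then, under $P_{\theta_n}$, we have $\tilde\theta_n\pto\theta_0$ and
\[
\begin{pmatrix}\ve^{-1}(\tilde\alpha_n-\alpha_n)\\ \sqrt n(\tilde\beta_n-\beta_n)\end{pmatrix}\dto N_{p+q}\big(0,I(\theta_0)^{-1}\big).
\]
\end{theorem}

\subsection{Type II estimator}
The moments $m_n$ and $v_n$ are rarely explicit. The Type II estimator $\hat\theta_n$ is obtained by replacing them in Step 3 with $\phi_1(x,\alpha)$ and $a(x,\beta)$. It involves only an ordinary differential equation.

\begin{theorem}\label{thm2}
Suppose that [A1]--[A4] hold, that $a$ is locally Lipschitz in $x\in\mathcal U$ uniformly in $\beta$, and that $\sqrt n\,\kappa_n\to0$. Then Theorem \ref{thm1} holds for $\hat\theta_n$.
\end{theorem}
The last condition is automatic for Lipschitz drifts.

\subsection{Efficiency and necessity of the balance condition}
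\begin{theorem}\label{thm3}
Suppose that [A1]--[A4], [B] and [C] hold. For every $u\in\R^{p+q}$, under $P_{\theta_0}$,
\[
\log\frac{dP^n_{\theta_0+D_nu}}{dP^n_{\theta_0}}=u^\top I(\theta_0)D_n^{-1}(\tilde\theta_n-\theta_0)-\frac12u^\top I(\theta_0)u+o_P(1).
\]
\end{theorem}
Together with Theorem \ref{thm1}, this is local asymptotic normality with information $I(\theta_0)$. Hence $\tilde\theta_n$ is regular and attains the bound in the convolution theorem \cite[Chapter 8]{vdV}.

For the converse, let $F$ be continuous with $F(0)=0$, and consider
\begin{equation}\label{shear}
dX^1_t=\ve\,dW^1_t,\qquad dX_t^2=\big(\alpha+F(X_t^1)\big)dt+\ve\beta\,dW^2_t,\qquad X_0=0,
\end{equation}
with $\Theta=[0,1]\times[1,2]$. The only solution of \eqref{ode} is $(0,\alpha_0t)$. If $F$ has modulus $C\omega$, then [A1]--[A4] and [C] hold at every interior $\theta$, and $I(\theta)=\diag(\beta^{-2},2\beta^{-2})$.

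\begin{theorem}\label{thm4}
Let $\omega$ be a modulus and let $\ve_n\to0$ violate [B]. There is a bounded $F$ with $F(0)=0$ and $|F(x)-F(y)|\le6\,\omega(|x-y|)$ such that the following holds in model \eqref{shear}. For every sequence of estimators $(\alpha_n^*,\beta_n^*)$ and Lebesgue almost every $\theta\in\Theta$, under $P_\theta$:
\begin{enumerate}[(i)]
\item $\ve^{-1}(\alpha_n^*-\alpha)$ does not converge in law to $N(0,\beta^2)$, and $\sqrt n(\beta^*_n-\beta)$ does not converge in law to $N(0,\beta^2/2)$;
\item if $\limsup\kappa_n=\infty$, neither of these two sequences is tight.
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $\omega$ and $(\ve_n)$. By Theorems \ref{thm1} and \ref{thm4}, the limit $N(0,I^{-1})$ can be attained in all models satisfying [A1]--[A4] \emph{if and only if} [B] holds. This is a statement about the class of models; an individual model may need less. The function $F$ in Theorem \ref{thm4} does not depend on $n$, and the estimators may use it.
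\end{remark}

Outside the Lipschitz class, even consistency can require a balance condition.
\begin{proposition}\label{prop1}
If $\omega(r)/r\to\infty$ as $r\to0$, then $\ve_n\to0$ and $F$ as in Theorem \ref{thm4} can be chosen so that model \eqref{shear} admits no consistent estimator of $\beta$.
\end{proposition}

\section{Adaptive tests}\label{sec4}
Let $\Pi_1$ and $\Pi_2$ be matrices of full row ranks $p_0\le p$ and $q_0\le q$. As in \cite{KU}, we test the drift and the diffusion parameter separately:
\[
H_0^{(1)}:\ \Pi_1\alpha=0,\qquad H_0^{(2)}:\ \Pi_2\beta=0 .
\]
Write $I_n(\tilde\theta_n)=\diag(\tilde I_b,\tilde I_\sigma)$, and define the Wald statistics
\[
T_n^{(1)}:=\ve^{-2}(\Pi_1\tilde\alpha_n)^\top(\Pi_1\tilde I_b^{-1}\Pi_1^\top)^{-1}\Pi_1\tilde\alpha_n,\qquad
T_n^{(2)}:=n(\Pi_2\tilde\beta_n)^\top(\Pi_2\tilde I_\sigma^{-1}\Pi_2^\top)^{-1}\Pi_2\tilde\beta_n .
\]
They are set to zero if $I_n(\tilde\theta_n)$ is singular.

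\begin{theorem}\label{thm5}
Suppose that [A1]--[A4] and [B] hold. Then $T_n^{(1)}\dto\chi^2_{p_0}$ under $H_0^{(1)}$, and $T_n^{(2)}\dto\chi^2_{q_0}$ under $H_0^{(2)}$. If both hypotheses hold, the statistics are asymptotically independent. If $H_0^{(i)}$ fails, then $T_n^{(i)}\pto\infty$.
\end{theorem}

\section{Examples}\label{sec5}
\subsection{H\"older and log-Lipschitz drifts}
If $\omega(r)=r^\gamma$ with $0<\gamma<1$, then
\[
\kappa_n=(\ve n^{\rho})^{-(1-\gamma)},\qquad \rho=\frac{1+\gamma}{2(1-\gamma)} .
\]
The sharp condition is therefore $\ve n^\rho\to\infty$. Condition \eqref{old} with a given $\rho>1/2$ implies [B] as soon as $\omega(r)=o(r^{(2\rho-1)/(2\rho+1)})$. So less than one derivative of the drift suffices, however large $\rho$ is. If $\omega(r)=r\log(1/r)$ near zero, the sharp condition is $\log(1/\ve)=o(n)$.

\subsection{Arbitrary continuous drifts}
The condition $(\ve\sqrt n)^{-1}=O(1)$ of \cite{SU} implies [B] for every modulus. If it fails, choose $n_j$ with $\sum_j\ve_{n_j}\sqrt{n_j}<\infty$. The modulus
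\[
\omega(r)=\sum_j\ve_{n_j}\sqrt{n_j}\,\min\big(1,\,r\sqrt{n_j}/\ve_{n_j}\big)
\]
has $\kappa_{n_j}\ge1$. Thus the condition of \cite{SU} is necessary and sufficient for the class of all continuous drifts.

\subsection{Arrival at an equilibrium in finite time}
Consider
\[
dX_t=-\alpha\operatorname{sgn}(X_t)|X_t|^{1/2}dt+\ve\beta\,dW_t,\qquad X_0=1,\qquad\Theta=[3,4]\times[1,2].
\]
The drift is decreasing, so [A1] holds, and $X^0_t=(1-\alpha_0t/2)_+^2$. From time $2/\alpha_0$ on, the orbit stays at the point where the drift is not Lipschitz, so localization does not lead to a smooth model. If $\ve n^{3/2}\to\infty$, Theorems \ref{thm1} and \ref{thm3} give an efficient estimator with asymptotic covariance $\diag(3\alpha_0\beta_0^2/2,\ \beta_0^2/2)$.

\section{Proofs}\label{sec6}
In Sections \ref{s61}--\ref{s64} we assume [A1]--[A4] and [B], and stochastic orders refer to $P_{\theta_n}$. Constants $C$ do not depend on $n,k,x,\theta$. We write $I=I(\theta_0)$, $\jy=(1+|y|^2)^{1/2}$ and $\mathcal G_k=\sigma(X_t:t\le k/n)$.

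\subsection{Localization and initial estimators}\label{s61}
Suppose first that [A2$'$] holds. The laws of $X$ are tight, and every limit point is carried by solutions of \eqref{ode}. Hence $\sup_t|X_t-X_t^0|\pto0$, and for continuous $f$,
\begin{equation}\label{riemann}
\sup_\theta\Big|\frac1n\sum_kf(x_{k-1},\theta)-\int_0^1f(X_t^0,\theta)\,dt\Big|\pto0 .
\end{equation}
We may take $\sigma=a^{1/2}$ and $dW_t=\ve^{-1}a^{-1/2}(X_t,\beta_n)\{dX_t-b(X_t,\alpha_n)dt\}$. Put
\begin{gather*}
Z_k^0:=a^{1/2}(X^0_{(k-1)/n},\beta_0)\sqrt n\,(W_{k/n}-W_{(k-1)/n}),\\
S(x,y):=\Lambda(x,\theta_0)[y,\,yy^\top-a(x,\beta_0)],\qquad
\Delta_n:=n^{-1/2}\sum_kS(X^0_{(k-1)/n},Z_k^0).
\end{gather*}
The summands are independent and centred, with covariances $\mathcal I(X^0_{(k-1)/n},\theta_0)$ and bounded fourth moments. So $\Delta_n\dto N(0,I)$. We shall prove Theorem \ref{thm1} in the form
\begin{equation}\label{linear}
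D_n^{-1}(\tilde\theta_n-\theta_n)=I^{-1}\Delta_n+o_P(1),
\end{equation}
and Theorem \ref{thm2} in the same form.

\begin{proposition}\label{prop2}
It suffices to prove Lemma \ref{lem1}, \eqref{linear}, its analogue for $\hat\theta_n$, and Theorem \ref{thm3} under [A2$'$], with statistics computed from the coefficients themselves. The Lipschitz and H\"older conditions on $a$ may then be taken to be global.
\end{proposition}
\begin{proof}
Let $j_0$ be the least index such that $K_{j_0}$ contains the orbit. For $j\in\{j_0,j_0+1\}$, the coefficients \eqref{cut} agree with the original ones on $K_{j_0+1}$, a neighbourhood of the orbit, so they satisfy [A1], [A3] and [A4]. By uniqueness for the stopped martingale problem \cite[Section 10.1]{SV}, the original law and the two truncated laws coincide on the event that the path stays in $\operatorname{Int}K_{j_0+1}$. The two versions of $\Delta_n$ also agree on this event. Its probability tends to one, and so does the probability that the data select $j_0$ or $j_0+1$. This transfers the statements on estimators.

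Finally, changing two laws by $o(1)$ in total variation changes a tight log-likelihood ratio by $o_P(1)$. This transfers Theorem \ref{thm3}.
\end{proof}

We assume [A2$'$] from here to the end of Section \ref{s64}. Since $\int\partial_z\mathsf k=0$,
\[
|b_n-b|\le C\omega(\ell),\qquad|\partial_xb_n|\le C\omega(\ell)/\ell=Cn\kappa_n .
\]
The derivative $\Gamma_s=n\partial_\alpha\phi_s$ solves $\dot\Gamma_s=n^{-1}\partial_xb_n(\phi_s,\alpha)\Gamma_s+\partial_\alpha b_n(\phi_s,\alpha)$ with $\Gamma_0=0$. Consequently, uniformly in $(s,x,\alpha)$,
\begin{equation}\label{flow}
|\phi_s-x|\le C/n,\qquad n(\phi_1-x)=b_n(x,\alpha)+O(\kappa_n),\qquad n\partial_\alpha\phi_1=\partial_\alpha b(x,\alpha)+o(1).
\end{equation}

Next we rescale one sampling interval. Fix $\alpha'\in\Theta_\alpha$ and write $\phi_s=\phi_s(x,\alpha')$. If $X$ starts at $x$ and has parameter $\theta$, then
\begin{equation}\label{zoom}
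Y_s:=\ell^{-1}(X_{s/n}-\phi_s),\qquad0\le s\le1,
\end{equation}
is a diffusion started at $0$, with diffusion matrix and drift
\[
A_\theta(s,y)=a(\phi_s+\ell y,\beta),\qquad B_\theta(s,y)=(n\ell)^{-1}\{b(\phi_s+\ell y,\alpha)-b_n(\phi_s,\alpha')\}.
\]
If $\alpha'=\alpha$, then $|B_\theta|\le C\kappa_n\jy$ by \eqref{concave}. By the Burkholder and Gronwall inequalities, $\sup_s|Y_s|$ then has bounded moments of all orders. It\^o's formula gives, uniformly in $(x,\theta)$,
\begin{equation}\label{mv}
\ell^{-1}\{m_n(x,\theta)-\phi_1(x,\alpha)\}=O(\kappa_n),\qquad
v_n(x,\theta)=\E\int_0^1A_\theta(s,Y_s)\,ds+O(\kappa_n)=a(x,\beta)+o(1).
\end{equation}
Write $Z_k=Z_k(\alpha_n)$ and $R_k=R_k(\theta_n)$. By \eqref{mv}, Burkholder's inequality, the uniform continuity of $a^{1/2}$ and the convergence of $X$ to $X^0$,
\begin{equation}\label{gauss}
|Z_k-R_k|\le C\kappa_n,\qquad\max_k\E|Z_k-Z_k^0|^r\to0\quad\text{for every }r\ge1 .
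\end{equation}
The variables $\xi_k:=(R_k,\,R_kR_k^\top-v_n(x_{k-1},\theta_n))$ are martingale differences with bounded moments of all orders. By \eqref{mv}, \eqref{gauss} and orthogonality of martingale differences,
\begin{equation}\label{score}
n^{-1/2}\sum_k\Lambda(x_{k-1},\theta_0)[\xi_k]=\Delta_n+o_P(1).
\end{equation}

\begin{lemma}\label{lem2}
Let $f_n(x,\theta)$ be linear maps, Borel in $x$ and $C^1$ in $\theta$, with $|f_n|+|\partial_\theta f_n|\le C$. Then $M_n(\theta)=n^{-1/2}\sum_kf_n(x_{k-1},\theta)[\xi_k]$ is $O_P(1)$ in the norm of the H\"older space $C^{1/2}(\Theta)$.
\end{lemma}
\begin{proof}
Let $r=2(p+q)$. Burkholder's inequality bounds $\E\int_\Theta(|M_n|^r+|\partial_\theta M_n|^r)\,d\theta$. Now apply Morrey's inequality on the convex body $\Theta$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem1}]
We have $n^{-1}\sum_k|Z_k|^2=O_P(1)$. For weights as in Lemma \ref{lem2}, \eqref{gauss} gives
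\begin{equation}\label{weights}
\sup_\alpha\Big|\frac1n\sum_kf_n(x_{k-1},\alpha)Z_k\Big|=O_P(n^{-1/2}+\kappa_n).
\end{equation}
Put $d_k=n\{\phi_1(x_{k-1},\bar\alpha_n)-\phi_1(x_{k-1},\alpha_n)\}$, so that $Z_k(\bar\alpha_n)=Z_k-(n\ell)^{-1}d_k$. The inequality $U_n^{(1)}(\bar\alpha_n)\le U_n^{(1)}(\alpha_n)$ reads
\begin{equation}\label{basic}
\frac1n\sum_k|d_k|^2\le2n\ell\cdot\frac1n\sum_kd_k^\top Z_k .
\end{equation}
By \eqref{flow}, $d_k=b_n(x_{k-1},\bar\alpha_n)-b_n(x_{k-1},\alpha_n)+O(\kappa_n)$. By \eqref{weights}, the right side of \eqref{basic} is
\[
n\ell\,O_P(n^{-1/2}+\kappa_n)=O_P(\ve+\omega(\ell))=o_P(1).
\]
By \eqref{riemann}, the left side is $\int_0^1|b(X^0_t,\bar\alpha_n)-b(X^0_t,\alpha_0)|^2dt+o_P(1)$. Compactness and [A3] give $\bar\alpha_n\pto\alpha_0$.

The last estimate in \eqref{flow} now gives $d_k=\{\partial_\alpha b(x_{k-1},\alpha_0)+o_P(1)\}(\bar\alpha_n-\alpha_n)$, uniformly in $k$. By [A4] and the boundedness of $a^{-1}$, the left side of \eqref{basic} is at least $(c-o_P(1))|\bar\alpha_n-\alpha_n|^2$ with $c>0$. By \eqref{weights}, the right side is at most $n\ell\,o_P(1)|\bar\alpha_n-\alpha_n|$. Thus $\bar\alpha_n-\alpha_n=o_P(n\ell)$.

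It follows that $\max_k|Z_k(\bar\alpha_n)-R_k|=o_P(1)$. Lemma \ref{lem2}, \eqref{mv} and \eqref{riemann} then give, uniformly in $\beta$,
\[
\frac1nU_n^{(2)}(\beta)\pto\int_0^1\big\{\log\det a(X_t^0,\beta)+\tr\big(a^{-1}(X_t^0,\beta)a(X_t^0,\beta_0)\big)\big\}dt .
\]
The integrand is minimal exactly when $a(X^0_t,\beta)=a(X^0_t,\beta_0)$. By [A3], $\bar\beta_n\pto\beta_0$.
\end{proof}

\subsection{Dependence of the one-step moments on the parameter}\label{s62}
Let $K\ge1$, and let $A_0$ be a constant symmetric matrix with eigenvalues in $[K^{-1},K]$. Put $\nu=2d+2$, and let $\|\cdot\|_r$ be the norm of $L^r((0,1)\times\R^d)$. We use two classical facts.

(P1) \cite[Chapters 4 and 5]{Kr2}. Let $L=\frac12\tr(A\partial_y^2)+B^\top\partial_y$ be uniformly elliptic, with bounded and uniformly continuous coefficients. For $g\in L^\nu$, the problem $\partial_sw+Lw=-g$, $w(1,\cdot)=0$ has a unique solution in $W^{1,2}_\nu$. If $(A,B)=(A_0,0)$, then $\|\partial_y^2w\|_\nu\le C(d,K)\|g\|_\nu$.

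(P2) \cite[Chapter 2]{Kr1}. If an It\^o process $Y$ has drift bounded by $1$ and a diffusion matrix with eigenvalues in $[(2K)^{-1},2K]$, then $\E\int_0^1|f(s,Y_s)|ds\le C(d,K)\|f\|_{d+1}$. For uniformly elliptic It\^o processes with bounded coefficients, It\^o's formula holds for functions in $W^{1,2}_\nu$.

Call $(A,B)$ \emph{$\delta$-admissible} if both functions are bounded and uniformly continuous on $[0,1]\times\R^d$, $A$ is symmetric, $|A-A_0|\le\delta$, and $|B(s,y)|\le K\jy$. The constant in the next lemma involves neither a modulus of continuity nor $\|B\|_\infty$.

\begin{lemma}\label{lem3}
There are $\delta,C>0$, depending only on $d$ and $K$, with the following property. Let $Y$ and $Y'$ be diffusions started at $0$ with $\delta$-admissible coefficients $(A,B)$ and $(A',B')$. If $g$ is Borel and $|g(s,y)|\le\jy^2$, then
\[
\Big|\E\int_0^1g(s,Y'_s)\,ds-\E\int_0^1g(s,Y_s)\,ds\Big|\le C\big(\|A'-A\|_\infty+\|B'-B\|_\infty\big).
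\]
\end{lemma}
\begin{proof}
Take $\delta\le(2K)^{-1}$. Each moment of $\sup|Y|$ and $\sup|Y'|$ is bounded in terms of $d$ and $K$. By dominated convergence we may assume that $g$ has compact support.

{\bf 1st step.} We show that
\begin{equation}\label{krylov}
\E\int_0^1|f(s,Y_s')|\,ds\le C\|\jy^{-5}f\|_\nu .
\end{equation}
If the drift in (P2) is bounded by an integer $M$, split $[0,1]$ into $M^2$ equal intervals and use Brownian scaling on each. This gives (P2) with constant $CM^{(d+2)/(d+1)}\le CM^2$. Let $\tau_j$ be the exit time of $Y'$ from $\{|y|<j\}$, and apply this bound to $Y'$ with its drift switched off after $\tau_j$. We get
\[
\E\int_0^{1\wedge\tau_j}f(s,Y'_s)^2ds\le Cj^2\|f1_{\{|y|\le j\}}\|_\nu^2\le Cj^{12}\|\jy^{-5}f\|_\nu^2 .
\]
Decompose the probability space into the events $\{j-1\le\sup|Y'|<j\}$ and use the Cauchy--Schwarz inequality. Since $\sum_jj^6P(\sup|Y'|\ge j-1)^{1/2}\le C$, this proves \eqref{krylov}.

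{\bf 2nd step.} Let $L,L'$ be the two generators, and let $w$ be given by (P1) for $L$ and $g$. Its gradient is bounded, because $\nu>d+2$. By It\^o's formula, $w(s,y)=\E[\int_s^1g(t,Y_t)dt\mid Y_s=y]$, so $|w|\le C\jy^2$. The quantities
\[
M_j:=\|\jy^{-3-j}\partial_y^jw\|_\nu,\qquad j=0,1,2,
\]
are finite, and $M_0\le C\|\jy^{-1}\|_\nu\le C$.

Integration by parts in $y^i$ gives
\[
\int\jy^{-4\nu}|\partial_{y^i}w|^\nu\le C\int\jy^{-4\nu}|w|\big(|\partial_yw|^{\nu-1}+|\partial_yw|^{\nu-2}|\partial_y^2w|\big).
\]
Since $4\nu=3+4(\nu-2)+5$, H\"older's inequality yields $M_1^\nu\le CM_0(M_1^{\nu-1}+M_1^{\nu-2}M_2)$. Hence $M_1^2\le C(M_1+M_2)$.

On the other hand, $\tilde w=\jy^{-5}w$ satisfies
\[
\big|\partial_s\tilde w+\tfrac12\tr(A_0\partial_y^2\tilde w)\big|\le C\jy^{-5}\big(|g|+|w|+\jy|\partial_yw|+\delta|\partial_y^2w|\big).
\]
The estimate in (P1) gives $M_2\le C(1+M_1)+C\delta M_2$. Choose $\delta$ with $C\delta\le1/2$. The two inequalities then imply $M_1+M_2\le C$.

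{\bf 3rd step.} By It\^o's formula for $w(s,Y'_s)$, the difference in the lemma equals $\E\int_0^1(L'-L)w(s,Y_s')\,ds$. By \eqref{krylov}, its absolute value is at most $C(\|A'-A\|_\infty M_2+\|B'-B\|_\infty M_1)$.
\end{proof}

For $\theta\in\Theta$ introduce the local coordinates
\[
\vt=(\vt_1,\vt_2):=n^{-1/2}D_n^{-1}(\theta-\theta_n)=\Big(\frac{\alpha-\alpha_n}{n\ell},\ \beta-\beta_n\Big).
\]
For a sequence $r_n\to0$, put $r_n'=r_n\min\{1,(n\ell)^{-1}\}$ and $\mathcal N_n=\{\theta:|\vt_1|\le r'_n,\ |\vt_2|\le r_n\}$. Then $\theta\to\theta_0$ and $\vt\to0$ uniformly on $\mathcal N_n$, and $\mathcal N_n\subset\Theta$ for large $n$.

\begin{lemma}\label{lem4}
Uniformly in $x\in\R^d$ and $\theta\in\mathcal N_n$,
\begin{align*}
\ell^{-1}\{m_n(x,\theta)-m_n(x,\theta_n)\}&=\partial_\alpha b(x,\alpha_0)\vt_1+o(|\vt_1|)+O(\kappa_n|\vt|+n^{-1}),\\
v_n(x,\theta)-v_n(x,\theta_n)&=\partial_\beta a(x,\beta_0)[\vt_2]+o(|\vt|)+O(n^{-1}).
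\end{align*}
\end{lemma}
\begin{proof}
Use \eqref{zoom} with $\alpha'=\alpha_n$ for both parameter values. The left sides are then the differences of the means and of the covariances of $Y_1$.

Let $A^*_\theta,B^*_\theta$ be $A_\theta,B_\theta$ evaluated at the projection of $y$ onto the ball of radius $n^{1/4}$. Both drifts $B_\theta$ and $B^*_\theta$ are bounded by $C(\kappa_n+r_n)\jy$, so the suprema of both processes have bounded moments. The two processes have the same law until they leave the ball, which has probability $O(n^{-N})$ for every $N$. Thus the modification changes the law of $Y_1$ by $O(n^{-N})$ in total variation, and its first two moments by $O(n^{-1})$.

Put $A_0=a(x,\beta_0)$. The starred coefficients involve $a$ and $b$ only within distance $C/n+\ell n^{1/4}=o(1)$ of $x$. Therefore, uniformly in all variables,
\begin{equation}\label{coef}
\begin{aligned}
A^*_{\theta_n}&=A_0+o(1),&\qquad A_\theta^*-A^*_{\theta_n}&=\partial_\beta a(x,\beta_0)[\vt_2]+o(|\vt_2|),\\
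|B^*_{\theta_n}|&\le C\kappa_n\jy,& B^*_\theta-B^*_{\theta_n}&=\partial_\alpha b(x,\alpha_0)\vt_1+o(|\vt_1|).
\end{aligned}
\end{equation}
Write $\mu_\theta(g)=\E\int_0^1g(s,Y_s)ds$ for the diffusion with coefficients $(A^*_\theta,B^*_\theta)$. For large $n$, Lemma \ref{lem3} gives
\[
|(\mu_\theta-\mu_{\theta_n})(g)|\le C|\vt|\,\|\jy^{-2}g\|_\infty .
\]
The difference of the means is $\mu_\theta(B_\theta^*-B^*_{\theta_n})+(\mu_\theta-\mu_{\theta_n})(B^*_{\theta_n})$. With \eqref{coef}, this proves the first claim.

Put $B'=B^*_\theta-B^*_{\theta_n}$ and $g=A^*_{\theta_n}-A_0+B^*_{\theta_n}y^\top+y(B^*_{\theta_n})^\top$. By It\^o's formula, the difference of the second moments is
\[
\mu_\theta(A_\theta^*-A^*_{\theta_n})+\mu_\theta(B'y^\top+yB'^\top)+(\mu_\theta-\mu_{\theta_n})(g).
\]
The first term is $\partial_\beta a(x,\beta_0)[\vt_2]+o(|\vt_2|)$. The second is $o(|\vt_1|)$, by \eqref{coef} and $|\E Y_s|\le C(\kappa_n+r_n)$. The third is $o(|\vt|)$, because $\|\jy^{-2}g\|_\infty\to0$. Finally, the two means are $o(1)$ and differ by $O(|\vt|)$, so their outer products differ by $o(|\vt|)$.
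\end{proof}

\subsection{Asymptotic normality}\label{s63}
\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Note that $n\ell(\kappa_n+n^{-1/2})=\omega(\ell)+\ve\to0$. By this and Lemma \ref{lem1}, we can let $r_n\to0$ so slowly that
\begin{equation}\label{rn}
P(\bar\theta_n\in\mathcal N_n)\to1,\qquad\kappa_n+n^{-1/2}=o(r_n').
\end{equation}

{\bf 1st step.} We expand $G_n$ uniformly on $\mathcal N_n$. Let $e_k$ and $V_k$ be the two left sides in Lemma \ref{lem4} at $x=x_{k-1}$, and write $\Lambda_k=\Lambda(x_{k-1},\theta)$. Since $R_k(\theta)=R_k-e_k$,
\[
G_n(\theta)=\frac1n\sum_k\Lambda_k[\xi_k]-\frac1n\sum_k\Lambda_k[e_k,V_k]+\frac1n\sum_k\Lambda_k\big[0,\ e_ke_k^\top-e_kR_k^\top-R_ke_k^\top\big].
\]
By Lemma \ref{lem2} and \eqref{score}, the first average is $n^{-1/2}(\Delta_n+o_P(1))$. By Lemma \ref{lem4} and \eqref{riemann}, the two blocks of the second average are
\[
I_b\vt_1+o_P(|\vt_1|)+O(\kappa_n|\vt|+n^{-1}),\qquad I_\sigma\vt_2+o_P(|\vt|)+O(n^{-1}).
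\]
The first block of the third average is zero. In its second block, the quadratic term is $O(|\vt|^2+n^{-2})$. In the cross terms, replace $e_k$ by $\partial_\alpha b(x_{k-1},\alpha_0)\vt_1$. This costs $o_P(|\vt|)+O_P(n^{-1})$, and what remains is $O_P(n^{-1/2}|\vt_1|)$ by Lemma \ref{lem2}.

{\bf 2nd step.} In local coordinates the update is $\Psi(\vt)=\vt+I_n(\bar\theta_n)^{-1}G_n(\theta)$. The matrix $I_n(\bar\theta_n)$ is block diagonal and tends to $I$ in probability. Put $\vt^*=n^{-1/2}I^{-1}\Delta_n=O_P(n^{-1/2})$. By the first step there are random variables $\eta_n=o_P(1)$ such that, with probability tending to one, for all $\theta\in\mathcal N_n$,
\begin{align}
|\Psi(\vt)-\vt^*|&\le\eta_n(|\vt|+n^{-1/2}),\label{contr}\\
|\Psi_1(\vt)-\vt_1^*|&\le\eta_n(|\vt_1|+n^{-1/2})+C\kappa_n|\vt|.\notag
\end{align}
By \eqref{rn}, $\sup_{\mathcal N_n}|\Psi_1|=o_P(r_n')$ and $\sup_{\mathcal N_n}|\Psi_2|=o_P(r_n)$. So, with probability tending to one, all iterates lie in $\mathcal N_n$, no update is skipped, and $\eta_n\le e^{-1}$. Iterating \eqref{contr} then gives
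\[
|\vt^{(J-1)}|\le2r_ne^{1-J}+2(|\vt^*|+n^{-1/2})=O_P(n^{-1/2}).
\]
One more application of \eqref{contr} gives $\vt^{(J)}=\vt^*+o_P(n^{-1/2})$, which is \eqref{linear}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
If $\ell^{-1}m_n$ and $v_n$ are changed uniformly by $o(n^{-1/2})$, then $G_n$ changes by $o_P(n^{-1/2})$ uniformly on $\mathcal N_n$, and the preceding proof is unaffected. By \eqref{mv}, the change in $\ell^{-1}m_n$ is $O(\kappa_n)$. Since $|A_\theta(s,y)-a(x,\beta)|\le C(n^{-1}+\ell|y|)$, the change in $v_n$ is $O(\kappa_n+n^{-1}+\ell)$. Both are $o(n^{-1/2})$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm5}]
By \eqref{riemann}, $I_n(\tilde\theta_n)\pto I$. The null limits and their independence follow from Theorem \ref{thm1}, since $I$ is block diagonal. If a hypothesis fails, the corresponding quantity $\ve^2T_n^{(1)}$ or $n^{-1}T_n^{(2)}$ tends in probability to a positive constant.
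\end{proof}

\subsection{Local asymptotic normality}\label{s64}
Assume [C], take $\theta_n\equiv\theta_0$, and fix $u=(u_1,u_2)$. Let $\theta=\theta_0+D_nu$, so that $\vt=u/\sqrt n$. With $r_n$ as in \eqref{rn}, $\theta\in\mathcal N_n$ for large $n$.

We use the following result \cite[Proposition 1]{KKM}. Let $B$ be bounded and measurable. Let $A$ be bounded, measurable, uniformly elliptic, and H\"older in space uniformly in time. Let $\tilde\pi(s,t,y,y')$ be the $N(0,\int_s^tA(r,y')dr)$ density evaluated at $y'-y$, and put
\[
H(s,t,y,y')=\Big\{\tfrac12\tr\big[(A(s,y)-A(s,y'))\partial_y^2\big]+B(s,y)^\top\partial_y\Big\}\tilde\pi(s,t,y,y').
\]
Then the diffusion with coefficients $(A,B)$ started at $0$ has, at time $1$, the density
\begin{equation}\label{series}
\tilde\pi(0,1,0,y)+\sum_{j\ge1}\int_{0<s_1<\dots<s_j<1}\int_{(\R^d)^j}\tilde\pi(0,s_1,0,y_1)\prod_{i=1}^jH(s_i,s_{i+1},y_i,y_{i+1})\,dy_i\,ds_i,
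\end{equation}
where $s_{j+1}=1$ and $y_{j+1}=y$. In particular, $Y_1$ in \eqref{zoom} with $\alpha'=\alpha_0$ has a density $f_\theta(x,\cdot)$.

\begin{lemma}\label{lem5}
As $n\to\infty$,
\[
\sup_x\int\Big\{\sqrt n\big(\sqrt{f_\theta}-\sqrt{f_{\theta_0}}\big)-\tfrac12u^\top S\sqrt{f_{\theta_0}}\Big\}^2(x,y)\,dy\to0 .
\]
\end{lemma}
\begin{proof}
We may replace each density $f$ by the density $f^*$ belonging to the starred coefficients of Lemma \ref{lem4}. Indeed, $(\sqrt f-\sqrt{f^*})^2\le|f-f^*|$, the integral $\int|f-f^*|$ is $O(n^{-N})$ for every $N$, and
\[
\Big(\int|S|^2|f-f^*|\Big)^2\le\int|S|^4(f+f^*)\int|f-f^*|\to0 .
\]

{\bf 1st step.} For complex $z$ put
\[
A^z=A^*_{\theta_0}+z\sqrt n(A^*_\theta-A^*_{\theta_0}),\qquad B^z=B^*_{\theta_0}+z\sqrt n(B_\theta^*-B^*_{\theta_0}).
\]
Given $\delta>0$, by \eqref{coef} there is $z_0\in(0,1)$ such that $|A^z-A_0|\le\delta$ and $|B^z|\le\delta\jy$ for $|z|\le z_0$ and large $n$. By [C], the $\gamma$-H\"older seminorm of $A^z$ in $y$ is at most $C\ell^\gamma\le\delta$. For small $\delta$, the Gaussian formula for $\tilde\pi$ extends holomorphically to these coefficients. Let $\pi_n^z(y)$ be the resulting series \eqref{series}. We claim that, for a suitable $\delta$,
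\begin{equation}\label{dom}
|\pi_n^z(y)|\le Ce^{-c|y|^2}\qquad(|z|\le z_0).
\end{equation}

Let $\mathsf g_t$ be the $N(0,c_1tE_d)$ density, with $c_1$ large. Differentiating the Gaussian formula gives $|\tilde\pi|\le C\mathsf g_{t-s}(y'-y)$ and
\[
|H(s,t,y,y')|\le C\delta\big\{(t-s)^{\gamma/2-1}+\jy(t-s)^{-1/2}\big\}\mathsf g_{t-s}(y'-y),
\]
where $C$ and $c_1$ do not depend on $\delta$. In the $j$th term of \eqref{series}, the product of the kernels $\mathsf g$ is $\mathsf g_1(y)$ times the joint density of $(s_iy+\sqrt{c_1}\,\mathsf b_{s_i})_{i\le j}$, where $\mathsf b$ is a standard Brownian bridge. In this representation each $\langle y_i\rangle$ is at most $\Xi:=1+|y|+\sqrt{c_1}\sup|\mathsf b|$.

Expand the product of the braces. A term with $l$ drift factors has time integral
\[
\frac{\Gamma(1/2)^l\,\Gamma(\gamma/2)^{j-l}}{\Gamma(1+l/2+(j-l)\gamma/2)}\le\frac{C^j}{\Gamma(1+l/2)} .
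\]
The inequality $t^r\le\Gamma(1+r)e^t$ gives $\Xi^l/\Gamma(1+l/2)\le\lambda^{-l/2}e^{\lambda\Xi^2}$. Fix $\lambda\in(0,1)$ so small that $\mathsf g_1(y)\E e^{\lambda\Xi^2}\le Ce^{-c|y|^2}$. The $j$th term is then bounded by $C(C\delta\lambda^{-1/2})^je^{-c|y|^2}$. For small $\delta$ this proves \eqref{dom}, and it shows that $\pi^z_n(y)$ is holomorphic in $|z|<z_0$.

{\bf 2nd step.} For real $z$, $\pi_n^z$ is a probability density. By continuity in $z$, for almost every $y$ the function $h(z)=\pi_n^z(y)$ is non-negative on $(-z_0,z_0)$. By Cauchy's estimates, $|h'|$ and $|h''|$ are at most $M:=Ce^{-c|y|^2}$ on $[-z_0/2,z_0/2]$. For $|z|\le z_0/4$, take $t=-z_0h'(z)/(4M)$ in
\[
0\le h(z+t)\le h(z)+th'(z)+Mt^2/2 .
\]
This gives Glaeser's inequality $h'(z)^2\le8Mh(z)/z_0$. So $\sqrt h$ is Lipschitz with constant $C\sqrt M$ on $[-z_0/4,z_0/4]$, and
\begin{equation}\label{dom2}
\sqrt n\,\Big|\sqrt{\pi_n^{1/\sqrt n}(y)}-\sqrt{\pi_n^0(y)}\Big|\le Ce^{-c|y|^2/2}.
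\end{equation}
The two densities here are $f^*_\theta$ and $f^*_{\theta_0}$.

{\bf 3rd step.} Let $x$ depend on $n$ arbitrarily. It suffices to consider subsequences along which $a(x,\beta_0)$, $\partial_\beta a(x,\beta_0)[u_2]$ and $\partial_\alpha b(x,\alpha_0)u_1$ converge, say to $\bar A$, $\dot A$ and $\dot B$. By \eqref{coef}, $A^z\to\bar A+z\dot A$ uniformly and $B^z\to z\dot B$ pointwise. The bounds of the first step allow dominated convergence in \eqref{series}. Hence $\pi^z_n(y)\to\pi^z(y)$, where for real $z$ the limit $\pi^z$ is the density of $N(z\dot B,\bar A+z\dot A)$.

By \eqref{dom} and Cauchy's formula, the $z$-derivatives converge uniformly near $0$. Therefore, for almost every $y$,
\[
\sqrt n\Big(\sqrt{\pi_n^{1/\sqrt n}}-\sqrt{\pi^0_n}\Big)\to\frac12\Big\{\dot B^\top\bar A^{-1}y+\frac12\tr\big[\bar A^{-1}\dot A\bar A^{-1}(yy^\top-\bar A)\big]\Big\}\sqrt{\pi^0}.
\]
The right side is also the limit of $\frac12u^\top S\sqrt{\pi_n^0}$. Dominated convergence, using \eqref{dom} and \eqref{dom2}, completes the proof.
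\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
We follow Le Cam's square-root argument \cite[Theorem 7.2]{vdV}. The log-likelihood ratio is $2\sum_k\log(1+w_k)$, where $w_k=\sqrt{f_\theta/f_{\theta_0}}\,(x_{k-1},Z_k)-1$. Put $\zeta_k=u^\top S(X^0_{(k-1)/n},Z_k^0)$. By Lemma \ref{lem5} and \eqref{gauss},
\[
\sum_k\E\Big(w_k-\frac{\zeta_k}{2\sqrt n}\Big)^2\to0 .
\]
It follows that $\max_k|w_k|\pto0$, that $\sum_kw_k^2\pto\frac14u^\top Iu$, and that
\[
2\sum_k(w_k-\E[w_k|\mathcal G_{k-1}])=u^\top\Delta_n+o_P(1).
\]
Lemma \ref{lem5} and \eqref{gauss} also give
\[
2\sum_k\E[w_k|\mathcal G_{k-1}]=-\sum_k\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta_0}}\big)^2(x_{k-1},y)\,dy\pto-\tfrac14u^\top Iu .
\]
Since $2\log(1+w)=2w-w^2+o(w^2)$, the log-likelihood ratio equals $u^\top\Delta_n-\frac12u^\top Iu+o_P(1)$. Now use \eqref{linear}.
\end{proof}

\subsection{Necessity of the balance condition}
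Let $B$ be a scalar Brownian motion and $N$ an independent standard normal variable. Put $\psi_1(t)=t$ and $\psi_2(t)=(t^2-1)/\sqrt2$, so that $\psi_i(N)$ has mean $0$ and variance $1$. For $x\in\R$ and $\tau>0$ define
\[
Q_x=\int_0^1\{1-\cos(x+B_s)\}\,ds,\qquad
\iota_i(\tau,x)=\E\Big[\E\big[\psi_i(N)\,\big|\,B_1,\ \tau Q_x+N\big]^2\Big]\in[0,1].
\]
Let $\bar\iota_i(\tau)$ be the average of $\iota_i(\tau,x)$ over the period $x\in[0,2\pi]$.

\begin{lemma}\label{lem6}
For $i=1,2$ and every $x$, $\iota_i(\tau,x)\to0$ as $\tau\to\infty$. Moreover, $\sup_{\tau\ge\tau_0}\bar\iota_i(\tau)<1$ for every $\tau_0>0$.
\end{lemma}
\begin{proof}
Write $B_s=sB_1+\sum_{j\ge1}\zeta_j\sin(j\pi s)$, where $B_1,\zeta_1,\zeta_2,\dots$ are independent non-degenerate Gaussian variables. Then $Q_x$ is smooth in each $\zeta_j$, with
\[
\partial_{\zeta_j}Q_x=\int_0^1\sin(x+B_s)\sin(j\pi s)\,ds .
\]
Almost surely $\sin(x+B_\cdot)\not\equiv0$, so one of these derivatives is non-zero. If $E\subset\R^2$ is a null set, conditioning on all variables except $\zeta_j$ gives $P((B_1,Q_x)\in E,\ \partial_{\zeta_j}Q_x\neq0)=0$. Hence $Q_x$ has a conditional density $h_{B_1}$ given $B_1$.

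For Borel $g$ with $|g|\le1$ we have $\E[\psi_i(N)g(B_1,Q_x)]=0$. Therefore
\[
\big|\E[\psi_i(N)g(B_1,Q_x+N/\tau)]\big|\le\E\big[|\psi_i(N)|\,\|h_{B_1}(\cdot-N/\tau)-h_{B_1}\|_{L^1}\big].
\]
The right side does not depend on $g$ and tends to $0$ as $\tau\to\infty$. So the conditional expectation in $\iota_i$ tends to $0$ in $L^1$. It is bounded in $L^4$, and the first claim follows. In particular $\bar\iota_i(\tau)\to0$.

With $\varphi$ the standard normal density, the expected conditional variance of $\psi_i(N)$ is
\[
1-\iota_i(\tau,x)=\E\int_\R\min_{c\in\R}\E\big[(\psi_i(v-\tau Q_x)-c)^2\varphi(v-\tau Q_x)\,\big|\,B_1\big]\,dv .
\]
The integrand is positive, since $Q_x$ has a conditional density. It is continuous in $\tau$, since $Q_x$ is bounded and $\varphi>0$. By Fatou's lemma, $1-\bar\iota_i$ is lower semicontinuous on $(0,\infty)$. It is also positive and tends to $1$ at infinity, which proves the second claim.
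\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm4}]
{\bf 1st step.} We construct $F$. Choose $n_j$ with $\kappa_{n_j}\to\limsup\kappa_n\in(0,\infty]$. Write $\ve_j,\ell_j$ for the values at $n=n_j$, and put $\omega_j=\omega(\ell_j)$ and $\lambda_j=\omega_j/\ell_j=n_j\kappa_{n_j}$. Then $\omega_j\to0$ and $\lambda_j\to\infty$. After thinning the subsequence,
\[
\omega_{j+1}\le\min(\omega_j/2,\ \ve_j/j),\qquad\lambda_{j+1}\ge2\lambda_j,\qquad\ve_j\sum_{l<j}\omega_l\ell_l^{-2}\le1/j .
\]
Define
\[
F=\sum_jF_j,\qquad F_j(x)=\omega_j\{1-\cos(x/\ell_j)\}.
\]
Let $r=|x-y|>0$. If $\ell_j\le r$ then $\omega_j\le\omega(r)$, and if $\ell_j>r$ then $\lambda_j\le\omega(r)/r$. Summing two geometric series gives
\[
|F(x)-F(y)|\le\sum_{\ell_j\le r}2\omega_j+\sum_{\ell_j>r}\lambda_jr\le6\,\omega(r).
\]
Since $1-\cos t\le t^2/2$, we also have $|(F-F_j)(\ve_jx)|\le\ve_j(x^2/2+4)/j$.

From now on $n=n_j$. Let $\bar P^n_\theta$ be the law of the data when $F$ is replaced by $F_j$. Given $W^1$, the two models differ by a deterministic drift. By the Cameron--Martin formula, the Kullback--Leibler divergence between $P_\theta^n$ and $\bar P^n_\theta$ is at most
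\begin{equation}\label{KL}
\frac1{2\ve_j^2\beta^2}\,\E\int_0^1(F-F_j)^2(\ve_jW^1_t)\,dt\le Cj^{-2}.
\end{equation}

{\bf 2nd step.} We compute the Fisher information of $\bar P^n_\theta$. The data are equivalent to $U_k=x^1_k/\ell$ and $V_k=(x_k^2-x^2_{k-1})/\ell$. Here $(U_k)$ is a standard Gaussian random walk, and
\[
V_k=\frac{\alpha}{n\ell}+\kappa_n\int_0^1\{1-\cos(U_{k-1}+B^k_s)\}\,ds+\beta N_k,\qquad U_k=U_{k-1}+B^k_1,
\]
where the $(B^k,N_k)$ are independent copies of $(B,N)$. Given $(U_k)$, the $V_k$ are independent, and each is a Gaussian location mixture with bounded mixing variable. Differentiating the mixture density shows that its scores for $\alpha$ and $\beta$ are the conditional expectations of
\[
\frac{\psi_1(N_k)}{n\ell\beta}\qquad\text{and}\qquad\frac{\sqrt2\,\psi_2(N_k)}{\beta}
\]
given $(U_{k-1},U_k,V_k)$. Put $\delta_{n,1}=\ve$ and $\delta_{n,2}=n^{-1/2}$. The information for the $i$th coordinate of $\theta$ is therefore
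\begin{equation}\label{fisher}
\mathcal J_{n,i}(\theta)=\delta_{n,i}^{-2}\,I^{ii}(\theta)\,\frac1n\sum_{k=1}^n\E\,\iota_i(\kappa_n/\beta,U_{k-1}).
\end{equation}
The law of $U_k$ modulo $2\pi$ tends to the uniform law in total variation. So the average in \eqref{fisher} is $\bar\iota_i(\kappa_n/\beta)+o(1)$, uniformly in $\beta$. By Lemma \ref{lem6} it is at most $c_*+o(1)$ for some $c_*<1$, and we may take $c_*=0$ if $\kappa_{n_j}\to\infty$.

Let $\mathsf H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_{L^2}$, and let $e_i$ be the $i$th unit vector. Along a segment in direction $e_i$, this distance is at most the integral of $\frac12\mathcal J_{n,i}^{1/2}$. The function $I^{ii}$ is non-increasing in both coordinates. With \eqref{KL} and the triangle inequality we obtain, for each $u>0$,
\begin{equation}\label{hell}
\mathsf H^2\big(P^n_\theta,\,P^n_{\theta+u\delta_{n,i}e_i}\big)\le\tfrac14c_*u^2I^{ii}(\theta)+o(1),
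\end{equation}
uniformly over such pairs of points in $\Theta$.

{\bf 3rd step.} We prove (i). Fix $i$ and $u>0$ with $u^2<8(1-c_*)$. Let $T_n$ be an estimator of $\theta^i$. Suppose that $\delta_{n,i}^{-1}(T_n-\theta^i)\dto N(0,1/I^{ii}(\theta))$ under $P_\theta$ for all $\theta$ in a set of positive measure. By Egorov's theorem, the convergence is uniform in the Prokhorov metric on a compact set $\Theta'$ of positive measure.

By continuity of translations in $L^1$, for large $j$ there is $\theta_{(j)}\in\Theta'$ with $\theta_{(j)}+u\delta_{n,i}e_i\in\Theta'$. Pass to a subsequence with $\theta_{(j)}\to\theta_*$. Under these two parameter values, the laws of $\delta_{n,i}^{-1}(T_n-\theta_{(j)}^i)$ converge to $N(0,1/I^{ii}(\theta_*))$ and $N(u,1/I^{ii}(\theta_*))$.

The Hellinger distance does not increase under measurable maps and is lower semicontinuous under weak convergence. With $t=u^2I^{ii}(\theta_*)/8$, inequality \eqref{hell} thus gives $1-e^{-t}\le c_*t$. But $I^{ii}\le2$, so $0<t<2(1-c_*)$ and
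\[
1-e^{-t}\ge t-t^2/2>c_*t .
\]
This contradiction proves (i).

{\bf 4th step.} We prove (ii), where $c_*=0$. Suppose that $\delta_{n,i}^{-1}(T_n-\theta^i)$ is tight for all $\theta$ in a set of positive measure. Then there are $M>0$ and a set $\Theta'$ of positive measure such that
\[
P_\theta(|T_n-\theta^i|\le M\delta_{n,i})\ge2/3\qquad\text{for all }n\text{ and all }\theta\in\Theta' .
\]
Choose pairs of points in $\Theta'$ as in the third step, with $u=3M$. The two corresponding events are disjoint, so the two laws are at total variation distance at least $1/3$. This contradicts \eqref{hell}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop1}]
For fixed $n$, $\kappa_n=\omega(\ell)/(n\ell)\to\infty$ as $\ve\to0$. The law of $(U_k)$ does not depend on $\ve$. By Lemma \ref{lem6} we can therefore choose $\ve_n\le1/n$ so small that $\kappa_n\ge n$ and the right side of \eqref{fisher} with $i=2$ is at most $1/n$ for all $\beta\in[1,2]$.

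Construct $F$ for this sequence as above. By \eqref{KL} and \eqref{fisher}, $\mathsf H(P^{n_j}_{\alpha,\beta},P^{n_j}_{\alpha,\beta'})\to0$ for all $\alpha,\beta,\beta'$. Hence, for $\beta\ne\beta'$, no estimator of the diffusion parameter is consistent at both $(\alpha,\beta)$ and $(\alpha,\beta')$.
\end{proof}

\end{document}
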